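# Two-Sided Convergence of Riemann Weakest Pre-Expectations

Claude

*Autonomous unpublished manuscript*

### Sharp Unrolling Thresholds for Programs with Polynomial Arithmetic

**Abstract.** Batz, Katoen, Randone, and Winkler approximate weakest pre-expectations of probabilistic programs by lower and upper Riemann sums with $N$ cells. They prove that the lower sums of finite unrollings converge pointwise. They give no rate, and their upper sums can fail to converge. We determine how fast loops may be unrolled if the upper sums are to converge as well.

Consider programs with polynomial arithmetic and loops nested at most $d$ deep. An unrolling depth $\ell(N)\to\infty$ works for all such programs and all bounded semi-algebraic post-expectations if and only if $\ell(N)^d=o(\log N)$. For locally bounded semi-algebraic post-expectations and distributions of bounded support, the criterion is $\ell(N)^d=o(\log\log N)$. Neither result assumes termination. Both rest on an error bound that is independent of the initial state and of the sampling distributions, and that permits binary nondeterminism.

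For almost-surely terminating programs, we also bound the error of the sound transformers that do not unroll, provided the post-expectation is bounded or satisfies a moment condition. Finally, we show that o-minimality characterizes uniform first-order convergence for loop-free programs, and we extend the coRE-completeness of verification to effectively approximable distributions.

## 1 Introduction

The expected outcome of a probabilistic program with continuous sampling involves two kinds of limits:

1. an *integral* for every sampling statement, and
2. a *fixed point* for every loop.

A verifier can make the first finite by partitioning the sample space, and the second by unrolling. This paper studies how the two approximations interact.

*Riemann Weakest Pre-Expectations.* The weakest pre-expectation $\mathsf{wp}[C]f$ maps each initial state to the expected value of $f$ after running $C$ [15, 18]. Its liberal variant $\mathsf{wlp}[C]f$ also counts divergence, with value $1$. Batz, Katoen, Randone, and Winkler [2] replace each integral by a lower or upper Riemann sum with $N$ equal cells. We write $\mathsf L_N,\mathsf U_N$ for the resulting transformers and $\mathsf L^\circ_N,\mathsf U^\circ_N$ for their liberal variants. These transformers give sound bounds, and they have been encoded in the verifier Caesar [2, 17].

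Let $C^\ell$ be $C$ with all loops unrolled to depth $\ell$. The convergence theorem of [2, Section 7] states that, pointwise,

$$\sup_n \mathsf L_n[C^n]f=\mathsf{wp}[C]f\qquad\text{and}\qquad \inf_n \mathsf U^\circ_n[C^n]f=\mathsf{wlp}[C]f, \tag{$\dagger$}$$

with $f\le1$ in the second equation. It assumes uniform sampling and a *Riemann-suitable* language, and it is instantiated with polynomial arithmetic. The theorem gives no rate. It also leaves out $\mathsf U_N$ and $\mathsf L_N^\circ$, which are the two transformers used to verify invariants. Indeed, [2] shows that upper sums need not converge.

*Problem Statement.* We ask:

> *For which unrolling depths do all four Riemann transformers recover the exact semantics, and how large is the error for a given $N$?*

*Approach.*

> *We bound the total variation of exact pre-expectations along polynomial curves in the state space.*

Averaging never increases this variation, whatever the distribution. Every other statement increases it in a controlled way. The error of a Riemann sum is at most the variation of its integrand divided by $N$.

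*Illustrative Example: Folding an Interval.* Let $F$ be the program

$$z:\approx\mathtt{unif};\quad \mathtt{while}\,(z<1)\,\{\,z:=|2z-1|\,\}.$$

It terminates exactly when the sample is a dyadic rational. Hence $\mathsf{wp}[F]1=0$, whereas $\mathsf U_N[F]1=1$ for every $N$. For $\ell\ge2$, the unrolling $F^\ell$ terminates exactly on the multiples of $2^{2-\ell}$. Counting the cells that contain such a point gives

$$\min\{1,\,2^{\ell-2}/N\}\ \le\ \mathsf U_N[F^\ell]1\ \le\ 2^\ell/N .$$

The choice $\ell=N$ from $(\dagger)$ thus gives the wrong limit, and every choice $\ell=o(\log N)$ gives the right one.

*Contributions.* Unless stated otherwise, programs have polynomial arithmetic and post-expectations are semi-algebraic.

**Sharp Thresholds.** Our main result, Theorem 5.1, characterizes the depths $\ell(N)\to\infty$ for which $\mathsf U_N[C^{\ell(N)}]f\to\mathsf{wp}[C]f$ holds for all programs of loop depth at most $d\ge1$. The condition is $\ell(N)^d=o(\cdot)$ with the following entries.

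| Assignments | Bounded $f$, any distributions | Locally bounded $f$, bounded support |
|---|---|---|
| piecewise affine | $\log N$ | $\log N$ |
| piecewise polynomial | $\log N$ | $\log\log N$ |

**Uniform Error Bounds.** For $f\le1$, each Riemann transformer errs on $C^\ell$ by at most $2^{O(\ell^d)}/N$, uniformly in the initial state and the distributions (Theorem 4.6).

**Rates without Unrolling.** For $f\le1$, we bound the gap between the sound transformers in terms of the tail of the running time. A moment condition extends this to unbounded $f$ in the absence of demonic choice (Theorem 6.1). For single loops we give explicit rates, two of which we prove optimal (Theorem 6.3).

**Other Languages.** Theorem 7.1 identifies the kinds of arithmetic that give loop-free programs a uniform $O(1/N)$ error. Theorem 7.2 extends the coRE-completeness result of [2] to effectively approximable distributions and binary nondeterminism.

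*Paper Structure.* Section 2 gives an overview, and Section 3 fixes the definitions. Section 4 develops the variation bound. Sections 5 and 6 treat convergence with and without unrolling, and Section 7 contains the two extensions. Related work and conclusions follow in Sections 8 and 9. Proofs are in Appendix A.

## 2 A Bird's Eye View

### 2.1 Highlights and Comparison

*No Termination Assumption.* The thresholds hold for programs that diverge with positive probability and for infinite expected values. For the concrete language of [2], equation $(\dagger)$ follows from the case $\ell(N)=N$ of Theorem 5.1(1).

*Arbitrary Distributions.* We partition the quantiles of a distribution. The bounds therefore need no density, and atoms and heavy tails are allowed. Distributions such as the Gaussian, as well as nondeterminism, are left as future work in [2].

### 2.2 Limitations and Assumptions

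Unrolling discards probability mass, so $\mathsf U_N[C^\ell]f$ need not be an upper bound on $\mathsf{wp}[C]f$. Sound upper bounds come from $\mathsf U_N[C]f$, and our convergence results for these do assume almost-sure termination. The program $F$ shows that this assumption cannot simply be dropped.

The thresholds concern polynomial arithmetic. No unrolling schedule works for all Riemann-suitable languages (Remark 2). Each sampling statement has a fixed distribution, although assignments can apply state-dependent shifts and scalings. Our constants are worst-case bounds, and we report no implementation.

### 2.3 A Technical Challenge

The proof of $(\dagger)$ uses a class of functions closed under the *approximate* transformers. The descriptions of these functions grow with $N$, which obstructs an error analysis. We need a class closed under the *exact* transformers.

Lipschitz functions do not qualify, because guards create jumps. Semi-algebraic functions do not qualify either: two uniform samples have product at most $v\in(0,1]$ with probability $v-v\ln v$. Bounded variation along coordinate lines survives integration, but an assignment turns a line into a curve. We therefore consider all polynomial curves at once and require the variation to grow at most linearly with the degree.

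## 3 Preliminaries

### 3.1 General Notation

We write $\log$ for the binary logarithm and $[\varphi]$ for the indicator of a predicate or set $\varphi$. For a real function $g$ on a subset of $\mathbb R$, let $\operatorname{Var}(g)$ be the supremum of $\sum_i|g(\xi_i)-g(\xi_{i-1})|$ over all finite increasing sequences in its domain.

Each program has a finite set $V$ of variables and the state space $\Sigma=\mathbb R_{\ge0}^V$. An *expectation* is a map $\Sigma\to[0,\infty]$, and expectations are ordered pointwise. An expectation is *semi-algebraic* if it is finite-valued and its graph is semi-algebraic. It is *locally bounded* if it is bounded on every box $[0,\rho]^V$. The syntactic expectations of [2] have both properties [2, Section 8]. For $K>0$ we put

$$f_K=\min(f/K,\,1).$$

### 3.2 Programs and Their Transformers

*Terms* $E$ are built from variables and non-negative rationals using addition, multiplication, and truncated subtraction $\max(E_1-E_2,0)$. They can express $|E_1-E_2|$ and $\min(E_1,E_2)$. *Guards* $\varphi$ are Boolean combinations of comparisons of terms.

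A *sampler* is a non-decreasing map $Q\colon J\to\mathbb R_{\ge0}$, where $J$ is $[0,1]$ or $[0,1)$. Its *law* is the distribution of $Q(u)$ for uniform $u$. Every probability measure on $\mathbb R_{\ge0}$ is the law of its quantile function. The sampler $\mathtt{unif}$ is the identity on $[0,1]$.

The following table lists the program constructs and their semantics for Borel $f$. Here $p\in[0,1]$ is rational.

| $C$ | $\mathsf{wp}[C]f$ |
|---|---|
| $\mathtt{skip}$ | $f$ |
| $\mathtt{diverge}$ | $0$ |
| $x:=E$ | $\sigma\mapsto f(\sigma[x\mapsto E(\sigma)])$ |
| $\mathtt{observe}(\varphi)$ | $[\varphi]\,f$ |
| $x:\approx Q$ | $\sigma\mapsto\int_J f(\sigma[x\mapsto Q(u)])\,du$ |
| $C_1;C_2$ | $\mathsf{wp}[C_1](\mathsf{wp}[C_2]f)$ |
| $\mathtt{if}(\varphi)\{C_1\}\,\mathtt{else}\,\{C_2\}$ | $[\varphi]\,\mathsf{wp}[C_1]f+[\neg\varphi]\,\mathsf{wp}[C_2]f$ |
| $\{C_1\}[p]\{C_2\}$ | $p\,\mathsf{wp}[C_1]f+(1-p)\,\mathsf{wp}[C_2]f$ |
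| $C_1\sqcap C_2$ (demonic) | $\min(\mathsf{wp}[C_1]f,\mathsf{wp}[C_2]f)$ |
| $C_1\sqcup C_2$ (angelic) | $\max(\mathsf{wp}[C_1]f,\mathsf{wp}[C_2]f)$ |
| $\mathtt{while}(\varphi)\{B\}$ | $\operatorname{lfp}Y.\ [\neg\varphi]f+[\varphi]\,\mathsf{wp}[B]Y$ |

The transformer $\mathsf{wlp}$ acts on $f\le1$. It gives $\mathtt{diverge}$ the value $1$ and uses greatest fixed points. The transformers $\mathsf U_N$ and $\mathsf U_N^\circ$ arise from $\mathsf{wp}$ and $\mathsf{wlp}$ by replacing the integral with

$$\frac1N\sum_{i=0}^{N-1}\ \sup_{u\in J\cap[\frac iN,\frac{i+1}N]} f(\sigma[x\mapsto Q(u)]).$$

For $\mathsf L_N$ and $\mathsf L^\circ_N$, use infima. The Riemann transformers act on all functions, Borel or not, and their fixed points are taken in the corresponding complete lattices.

A program is *basic* if its only sampler is $\mathtt{unif}$ and it contains neither $\sqcap$ nor $\sqcup$. Basic programs form the concrete language of [2], and our definitions agree with [2] on them. A program is *piecewise affine* if every product in an assignment has a constant factor. Its *loop depth* is the maximal nesting depth of its loops.

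### 3.3 Unrolling

As in [2], the unrolling $C^\ell$ fixes atomic statements and commutes with all constructs except loops. For $W=\mathtt{while}(\varphi)\{B\}$,

$$W^0=\mathtt{diverge},\qquad W^{\ell+1}=\mathtt{if}(\varphi)\{B^\ell;W^\ell\}\,\mathtt{else}\,\{\mathtt{skip}\}.$$

The next lemma collects standard facts, most of which appear in [2] for uniform sampling. It holds for arbitrary Borel assignments and guards.

**Lemma 3.1 (Healthiness).** *For every program $C$ and all Borel expectations $f,g$ in the relevant domains:*

1. *All six transformers are monotonic. We have $\mathsf L_N\le\mathsf{wp}\le\mathsf U_N$ and $\mathsf L^\circ_N\le\mathsf{wlp}\le\mathsf U^\circ_N$. Each non-liberal transformer is positively homogeneous and lies below its liberal variant.*
2. *For non-liberal $T$, the sequence $T[C^\ell]f$ is non-decreasing and at most $T[C]f$. For liberal $T$, it is non-increasing and at least $T[C]f$.*
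3. *For $T\in\{\mathsf{wp},\mathsf{wlp}\}$, we have $T[C^\ell]f\to T[C]f$. Moreover, $\mathsf{wp}[C]$ commutes with non-decreasing limits and $\mathsf{wlp}[C]$ with non-increasing limits.*
4. *If $N_0$ divides $N$, then $\mathsf U_N\le\mathsf U_{N_0}$. If $C$ contains no $\sqcap$, then $\mathsf U_N[C](f+g)\le\mathsf U_N[C]f+\mathsf U_N[C]g$.*
5. *If $C$ contains no sampling statement, then $\mathsf L_N[C]f=\mathsf{wp}[C]f=\mathsf U_N[C]f$.*

## 4 The Variation of Weakest Pre-Expectations

### 4.1 Variation along Polynomial Curves

**Definition 4.1 (Curve Variation).** A *curve of degree at most $n$* is a map $\gamma\colon\mathbb R\to\mathbb R^V$ whose coordinates are real polynomials of degree at most $n$. For $h\colon\Sigma\to[0,1]$, let

$$\|h\|=\sup_{n\ge1}\ \sup_{\deg\gamma\le n}\ \frac{\operatorname{Var}(h\circ\gamma)}{n},$$

where $h\circ\gamma$ has domain $\gamma^{-1}(\Sigma)$. △

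**Lemma 4.2 (Properties of Curve Variation).**

1. *If $S\subseteq\Sigma$ is defined by sign conditions on polynomials whose degrees sum to $w$, then $\|[S]\|\le2w$.*
2. *If $f$ is semi-algebraic, then $\sup_{K>0}\|f_K\|<\infty$.*
3. *Let $S_1,\dots,S_m$ partition $\Sigma$. Let $P_j\colon\mathbb R^V\to\mathbb R^V$ be polynomial maps of degree at most $e_j$, where $e_j\ge1$ and $P_j(S_j)\subseteq\Sigma$. If $h_j\colon\Sigma\to[0,1]$ and $h=h_j\circ P_j$ on $S_j$ for all $j$, then*
$$\|h\|\le\sum_j e_j\|h_j\|+\sum_j\|[S_j]\|.$$

For each assignment, fix a semi-algebraic partition $S_1,\dots,S_m$ on whose pieces the state update is polynomial, with degree bounds $e_j\ge1$. Such a partition is obtained by a case distinction on the truncated subtractions.

We assign to each loop-free program $D$ a *growth factor* $a(D)\ge1$ and an offset $b(D)\ge0$. Indices refer to the subprograms $D_1,D_2$.

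| $D$ | $a(D)$ | $b(D)$ |
|---|---|---|
| $\mathtt{skip}$, $\mathtt{diverge}$, $x:\approx Q$ | $1$ | $0$ |
| $\mathtt{observe}(\varphi)$ | $1$ | $2\lVert[\varphi]\rVert$ |
| $x:=E$ | $\sum_je_j$ | $\sum_j\lVert[S_j]\rVert$ |
| $D_1;D_2$ | $a_1a_2$ | $a_1b_2+b_1$ |
| $\mathtt{if}(\varphi)\{D_1\}\,\mathtt{else}\,\{D_2\}$ | $a_1+a_2$ | $b_1+b_2+2\lVert[\varphi]\rVert$ |
| $\{D_1\}[p]\{D_2\}$ | $pa_1+(1-p)a_2$ | $pb_1+(1-p)b_2$ |
| $D_1\sqcap D_2$, $D_1\sqcup D_2$ | $a_1+a_2$ | $b_1+b_2$ |

**Lemma 4.3 (Growth of Variation).** *For loop-free $D$, Borel $h\le1$, and $T\in\{\mathsf{wp},\mathsf{wlp}\}$,*

$$\|T[D]h\|\le a(D)\,\|h\|+b(D).$$

### 4.2 From Variation to Error

**Definition 4.4 (Quadrature Rules).** A *$\delta$-rule* for a sampler $Q$ is a map $I$ from functions $g\colon\mathbb R_{\ge0}\to[0,1]$ to $[0,1]$ such that

$$|Ig-Ig'|\le\sup|g-g'|\qquad\text{and, for Borel }g,\qquad\Big|Ig-\int_J g(Q(u))\,du\Big|\le\delta\operatorname{Var}(g).$$

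Let $T\in\{\mathsf{wp},\mathsf{wlp}\}$, and let $\widetilde T$ arise from $T$ by replacing every integral with a $\delta$-rule. For loop-free $D$ and Borel $h\le1$, put

$$\operatorname{err}(D,h)=\sup_{\sigma\in\Sigma}\big|\widetilde T[D]h(\sigma)-T[D]h(\sigma)\big|.\qquad\triangle$$

**Lemma 4.5 (Propagation of Errors).**

1. *Lower and upper Riemann sums with $N$ cells are $1/N$-rules.*
2. *Integration against a finitely supported law is a $\delta$-rule for $Q$ if its distribution function is uniformly within $\delta$ of that of the law of $Q$.*
3. *If $D$ is loop-free with $k(D)$ sampling statements and $\|h\|<\infty$, then*
$$\operatorname{err}(D,h)\le\delta\,k(D)\,\big(a(D)\|h\|+b(D)\big).$$

**Theorem 4.6 (Uniform Error Bound).** *Let $C$ have loop depth at most $d$, and let $f$ be semi-algebraic. There is a constant $\kappa$, independent of the samplers in $C$, such that for all $\ell\ge1$, all $K>0$, and all $\delta$-rules,*

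$$\operatorname{err}(C^\ell,f_K)\le\delta\,2^{\kappa\ell^d}.$$

*In particular, on $C^\ell$ and $f_K$, each of the four Riemann transformers is within $2^{\kappa\ell^d}/N$ of its exact counterpart at every state.*

## 5 Two-Sided Convergence of the Riemann Weakest Pre-Expectations

A *schedule* is a sequence of positive integers $\ell(N)$ that tends to infinity. Limits in this section are pointwise and taken in $[0,\infty]$.

**Theorem 5.1 (Sharp Unrolling Thresholds).** *Let $\ell(N)$ be a schedule and let $d\ge1$.*

1. *For every program $C$ and every semi-algebraic $f$, we have $\mathsf L_N[C^{\ell(N)}]f\to\mathsf{wp}[C]f$. If $f\le1$, then also $\mathsf U^\circ_N[C^{\ell(N)}]f\to\mathsf{wlp}[C]f$.*

2. *The convergence*
$$\mathsf U_N[C^{\ell(N)}]f\ \longrightarrow\ \mathsf{wp}[C]f \tag{$\ddagger$}$$
*holds for all $C$ of loop depth at most $d$ and all bounded semi-algebraic $f$ if and only if*
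$$\ell(N)^d=o(\log N).$$
*The same criterion governs $\mathsf L^\circ_N[C^{\ell(N)}]f\to\mathsf{wlp}[C]f$ for semi-algebraic $f\le1$.*

3. *The convergence $(\ddagger)$ holds for all $C$ of loop depth at most $d$ with bounded samplers and all locally bounded semi-algebraic $f$ if and only if*
$$\ell(N)^d=o(\log\log N).$$

4. *If $C$ ranges only over piecewise affine programs, the criterion in both (2) and (3) is $\ell(N)^d=o(\log N)$.*

*Each "only if" is witnessed by a basic program whose post-expectation is a constant or a single variable.*

For the concrete language of [2], the single schedule $\ell(N)=\lceil\log\log\log N\rceil$, for large $N$, therefore makes all four transformers converge on every program and every syntactic expectation in their domain.

*Remark 1 (Adaptive Partitions).* The necessity in (2) is not caused by the equal cell lengths. For infinitely many $N$, the unrolled witness in Appendix A.6 terminates on a grid of spacing at most $2/N^2$, although its exact termination probability is $0$. In any partition into $N$ intervals, the cells that miss this grid have total length at most $2/N$. The upper sum is thus at least $1-2/N$.

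*Remark 2 (Abstract Languages).* No schedule gives $(\ddagger)$ for all Riemann-suitable languages. Take as expressions and expectations all locally bounded functions that are semi-algebraic on every box, and as guards all sets that are semi-algebraic on every box. These functions are Riemann-integrable in each variable. They are closed under substitution, convex combinations, case distinctions, and suprema and infima over subintervals of $[0,1]$. The language is therefore Riemann-suitable.

Given a schedule, let $M_m=\max(\{1\}\cup\{N:\ell(N)\le m+1\})$ and $S=\{(m,j/M_m):m,j\in\mathbb N\}$. The program

$$z:\approx\mathtt{unif};\quad m:=0;\quad\mathtt{while}\,((m,z)\notin S)\,\{m:=m+1\}$$

terminates with probability $0$. Its $\ell(N)$-fold unrolling terminates on all multiples of $1/M_{\ell(N)-1}\le1/N$. Its upper sum for $f=1$ is therefore $1$ for every $N$.

## 6 Convergence Rates for Loops without Unrolling

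For a loop $W$, the function $\mathsf U_N[W]f$ is the least Riemann superinvariant. It is thus the best upper bound that the invariant rule of [2] can give with $N$ cells when arbitrary functions are allowed as invariants.

Let $\widehat C$ be $C$ with every $\sqcap$ replaced by $\sqcup$, and put

$$\tau_\ell=\mathsf{wlp}[\widehat C^{\,\ell}]0.$$

Without nondeterminism, $\tau_\ell(\sigma)$ is the probability of exhausting the unrolling or reaching $\mathtt{diverge}$ before any observation fails. We say that $C$ *terminates almost surely from $\sigma$* if $\tau_\ell(\sigma)\to0$. For basic programs, this is the notion of [2] at the state $\sigma$.

For $f\le1$, all six transformers lie between $\mathsf L_N$ and $\mathsf U_N^\circ$. We therefore study the gap

$$\Delta_N=\mathsf U^\circ_N[C]f-\mathsf L_N[C]f.$$

**Theorem 6.1 (Convergence of the Sound Transformers).** *Let $C,d,f,\kappa$ be as in Theorem 4.6. For $\ell,N\ge1$, put $\varepsilon_{\ell,N}=\tau_\ell+2\cdot2^{\kappa\ell^d}/N$.*

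1. *If $f\le1$, then $\Delta_N\le\varepsilon_{\ell,N}$.*
2. *Suppose that $C$ contains no $\sqcap$ and that $M=\mathsf U_{N_0}[C](f^\nu)(\sigma)$ is finite for some $N_0$ and some $\nu>1$. Then, for all multiples $N$ of $N_0$,*
$$\mathsf U_N[C]f(\sigma)-\mathsf L_N[C]f(\sigma)\ \le\ 2M^{1/\nu}\,\varepsilon_{\ell,N}(\sigma)^{1-1/\nu}.$$

*If $C$ terminates almost surely from $\sigma$, both gaps at $\sigma$ tend to $0$, the second along multiples of $N_0$.*

For a loop, the moment hypothesis in (2) follows from one Riemann superinvariant for $f^2$ that is finite at $\sigma$, however coarse. The restriction $\nu>1$ is necessary.

**Example 6.2.** Let $C$ be

$$y:=1;\ z:=1;\ \mathtt{while}\,(y>0\wedge z>0)\,\{\ \{y:=2y\}[\tfrac12]\{y:=0\};\ z:\approx\mathtt{unif}\ \},$$

and let $W$ be its loop. Then $\tau_\ell=2^{1-\ell}$ for $\ell\ge1$. The function $[z=0]\,y$ solves the exact fixed-point equation of $W$ for the post-expectation $y$, so $\mathsf{wp}[C]y=0$. The function $y$ solves the equation for $\mathsf U_N$, so $\mathsf U_N[C]y\le1$.

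Where the guard holds, $\mathsf U_N[W^\ell]y=c_\ell\,y$, with $c_1=0$ and $c_{\ell+1}=\frac1N+(1-\frac1N)c_\ell$. The term $\frac1N$ comes from the cell containing $z=0$. Since $c_\ell\to1$, we get $\mathsf U_N[C]y=1$ for every $N$.

For a single loop, the growth factor of the body gives explicit rates.

**Theorem 6.3 (Rates for Single Loops).** *Let $C=D;\mathtt{while}(\varphi)\{B\}$ with $D$ and $B$ loop-free. Let $\alpha=a(B)$, and let $f\le1$ be semi-algebraic. For $0<q<1$ and $s>0$, the gap $\Delta_N(\sigma)$ satisfies the following bounds, where*

$$\theta=\frac{\log(1/q)}{\log(\alpha/q)}.$$

| | $\tau_\ell(\sigma)=O(q^\ell)$ | $\tau_\ell(\sigma)=O(\ell^{-s})$ |
|---|---|---|
| $\alpha>1$ | $O(N^{-\theta})$ | $O((\log N)^{-s})$ |
| $\alpha=1$ | $O((\log N)^2/N)$ | $O(N^{-s/(s+2)})$ |

*The bounds are uniform over any set of states on which the tail bound is uniform. The first row is attained up to constant factors, already by $\mathsf U_N-\mathsf L_N$ on basic programs: the left entry for every integer $\alpha\ge2$ and rational $q$, and the right entry for $\alpha=2$ and every integer $s\ge1$.*

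The case $\alpha=1$ covers bodies built from affine assignments, sampling, observations, and probabilistic choices. The Irwin–Hall and tortoise–hare loops of [2] have such bodies.

## 7 Other Arithmetic and Effective Verification

### 7.1 Beyond Polynomial Arithmetic

Let $\mathcal M$ be an expansion of the real field. In an *$\mathcal M$-program*, assignments and guards may be any functions $\Sigma\to\mathbb R_{\ge0}$ and sets that are definable in $\mathcal M$ with parameters. Samplers remain arbitrary.

The structure $\mathcal M$ is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals [8]. The real field with exponentiation is an example [19]. It provides division, roots, exponentials, and logarithms.

**Theorem 7.1 (Uniform First-Order Convergence).** *The following are equivalent:*

1. *$\mathcal M$ is o-minimal.*
2. *For every loop-free $\mathcal M$-program $D$ and every definable $f\le1$, there is a constant $c$ with $\mathsf U_N[D]f-\mathsf L_N[D]f\le c/N$ for all $N$ and all states.*

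*In this case, Theorem 5.1(1) holds for all $\mathcal M$-programs and all finite-valued definable $f$. Moreover, $\Delta_N(\sigma)\to0$ whenever $f\le1$ is definable and the program terminates almost surely from $\sigma$.*

Unlike Riemann-suitability, this theorem does not require assignments or post-expectations to be locally bounded.

### 7.2 Complexity of Verification

Call a sampler *effective* if, given $n$, one can compute a finitely supported law with rational atoms and weights whose distribution function is uniformly within $1/n$ of that of the sampler's law. Examples are the Poisson laws with rational mean and all laws with a continuous computable distribution function, such as the standard exponential, half-normal, and Cantor laws.

**Theorem 7.2 (Complexity).** *Fix a finite set of effective samplers containing $\mathtt{unif}$. Given a program $C$ over these samplers and syntactic expectations $f,g$ in the sense of [2], the following problems are coRE-complete:*

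1. *Is $\mathsf{wp}[C]f\le g$?*
2. *For $f,g\le1$, is $g\le\mathsf{wlp}[C]f$?*

The procedure that detects violations uses only the first-order theory of the real field, even when the quantile functions are transcendental.

## 8 Related Work

*Integral Approximation.* The closest work is [2], to which the Riemann transformers, their soundness, and equation $(\dagger)$ are due. Our program $F$ is a variant of its Dirichlet program. Interval traces give complete lower bounds on termination probabilities [3]. They also give complete two-sided bounds for almost-surely terminating programs [4, Theorem 4.3], where the upper bound may need countably many traces. These completeness theorems cover higher-order programs but state no rate. Bit blasting [10] represents fine discretizations succinctly. Wu, Jacobs, Batz, and Silva [20] discretize exactly, for programs that compare continuous values with finitely many constants.

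*Truncation and Abstraction.* Bounding the effect of unrolling by the residual probability mass, as in Theorem 6.1, is standard; see [6, 21]. Our addition is the discretization term and its dependence on $\ell$. Grid abstractions of Markov processes have explicit error bounds under Lipschitz assumptions on the transition density [9]. Our programs need not have transition densities.

*Variation and Tame Geometry.* Parts (1) and (2) of Lemma 4.5 are forms of Koksma's inequality [13]. Controlling a grid approximation through intersections with lines goes back to Davenport [7], and Barroero and Widmer [1] carry this over to o-minimal families. Koiran [12] approximates the volumes of definable sets by sampling. The forward direction of Theorem 7.1 is an analogue of such results for nested Riemann transformers. Inequalities shaped like Lemma 4.3, and the link between iteration and the growth of variation, are classical for interval maps [14, 16]. Our counterexamples for bounded post-expectations use the standard expanding maps of that theory.

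*Exact Sampling.* Some transcendental laws, including the Gaussian, can be sampled exactly using loops and uniform samples [11]. For those laws, the nondeterminism-free case of Theorem 7.2 can also be reduced to [2]. Our proof needs no exact sampling algorithm.

## 9 Conclusion

For programs with polynomial arithmetic, upper Riemann sums recover the Lebesgue semantics when the partition is refined fast enough relative to the unrolling. We determined the exact thresholds for bounded semi-algebraic post-expectations, and for locally bounded ones under bounded sampling. The same estimate gives rates for the sound transformers in terms of the tail of the running time.

Two questions remain open. We do not know the threshold for bounded post-expectations once exponentiation is allowed, or whether the rates for $\alpha=1$ in Theorem 6.3 are optimal.

## References

[1] F. Barroero and M. Widmer. Counting lattice points and o-minimal structures. *IMRN*, 2014. arXiv:1210.5943.

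[2] K. Batz, J.-P. Katoen, F. Randone, and T. Winkler. Foundations for deductive verification of continuous probabilistic programs: From Lebesgue to Riemann and back. *PACMPL* 9 (OOPSLA1), Article 95, 2025. arXiv:2502.19388.

[3] R. Beutner and C.-H. L. Ong. On probabilistic termination of functional programs with continuous distributions. *PLDI*, 2021.

[4] R. Beutner, C.-H. L. Ong, and F. Zaiser. Guaranteed bounds for posterior inference in universal probabilistic programming. *PLDI*, 2022. arXiv:2204.02948.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] M. Boreale and L. Collodi. Parallelizable Feynman-Kac models for universal probabilistic programming. arXiv:2603.22463, 2026.

[7] H. Davenport. On a principle of Lipschitz. *J. London Math. Soc.* 26, 1951.

[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

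[9] S. Esmaeil Zadeh Soudjani and A. Abate. Quantitative approximation of the probability distribution of a Markov process by formal abstractions. arXiv:1504.00039, 2015.

[10] P. Garg, S. Holtzen, G. Van den Broeck, and T. Millstein. Bit blasting probabilistic programs. *PACMPL* 8 (PLDI), Article 182, 2024.

[11] C. F. F. Karney. Sampling exactly from the normal distribution. *ACM Trans. Math. Softw.* 42, 2016.

[12] P. Koiran. Approximating the volume of definable sets. *FOCS*, 1995.

[13] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[14] A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. AMS* 186, 1973.

[15] A. McIver and C. Morgan. *Abstraction, Refinement and Proof for Probabilistic Systems*. Springer, 2005.

[16] M. Misiurewicz and W. Szlenk. Entropy of piecewise monotone mappings. *Studia Math.* 67, 1980.

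[17] P. Schröer, K. Batz, U. Y. Dural, D. Haase, B. L. Kaminski, J.-P. Katoen, and C. Matheja. Caesar: A deductive verifier for probabilistic programs. arXiv:2605.15827, 2026.

[18] M. Szymczak and J.-P. Katoen. Weakest preexpectation semantics for Bayesian inference. *SETSS*, 2019.

[19] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9, 1996.

[20] K. Wu, J. Jacobs, K. Batz, and A. Silva. Type-directed discretization of probabilistic programs. *PACMPL* 10 (OOPSLA2), Article 402, 2026. arXiv:2608.16093.

[21] F. Zaiser, A. S. Murawski, and C.-H. L. Ong. Guaranteed bounds on posterior distributions of discrete probabilistic programs with loops. *POPL*, 2025. arXiv:2411.10393.

## A Proofs

### A.1 Proof of Lemma 3.1

We use structural induction. For a loop $W=\mathtt{while}(\varphi)\{B\}$, write $\Phi_T(Y)=[\neg\varphi]f+[\varphi]\,T[B]Y$.

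*Monotonicity, homogeneity, and continuity.* All non-loop rules are monotonic, and the non-liberal ones are positively homogeneous. Both properties pass to the fixed points.

The exact non-loop rules preserve Borel measurability and commute with the monotone limits in (3). For sampling, this follows from Tonelli's theorem and from monotone or bounded convergence. For the other rules, including $\min$ and $\max$, it is elementary. Kleene's theorem then gives

$$\mathsf{wp}[W]f=\sup_n\Phi_{\mathsf{wp}}^n(0),\qquad\mathsf{wlp}[W]f=\inf_n\Phi_{\mathsf{wlp}}^n(1).$$

Exchanging two suprema, or two infima, proves continuity for $W$.

*The inequalities in (1) and (4).* For sampling, the integral lies between the lower and upper sums. Upper sums are subadditive and do not increase under refinement. The other non-loop cases follow from the induction hypothesis and monotonicity. For loops, the hypothesis on $B$ gives the following.

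- $\mathsf{wp}[W]f$ is a pre-fixed point of $\Phi_{\mathsf L_N}$, and $\mathsf{wlp}[W]f$ is a post-fixed point of $\Phi_{\mathsf U_N^\circ}$.
- By induction on $n$, we have $\Phi^n_{\mathsf{wp}}(0)\le\mathsf U_N[W]f$ and $\Phi^n_{\mathsf{wlp}}(1)\ge\mathsf L^\circ_N[W]f$.
- Each liberal value is a pre-fixed point of the corresponding non-liberal map.
- $\mathsf U_{N_0}[W]f$ is a pre-fixed point of $\Phi_{\mathsf U_N}$.
- Without $\sqcap$, the sum $\mathsf U_N[W]f+\mathsf U_N[W]g$ is a pre-fixed point of the map for $f+g$.

The inequalities follow, since pre-fixed points lie above least fixed points and post-fixed points lie below greatest ones.

*Part (5).* Without sampling, the three maps $\Phi_T$ agree on Borel functions. So $\mathsf{wp}[W]f$ is a fixed point of each, and its Kleene iterates lie below every fixed point.

*Unrolling.* For non-liberal $T$, put $X_\ell=T[W^\ell]f$. Then $X_0=0$ and

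$$X_{\ell+1}=[\neg\varphi]f+[\varphi]\,T[B^\ell]X_\ell.$$

Induction on $\ell$ gives $X_\ell\le X_{\ell+1}\le T[W]f$. The other cases of (2) follow by monotonicity.

For $T=\mathsf{wp}$, the array $T[B^m]X_\ell$ is monotonic in both indices. Its diagonal therefore has supremum $T[B](\sup_\ell X_\ell)$. Hence $\sup_\ell X_\ell$ is a fixed point below the least one, and the two coincide. The same diagonal argument handles sequential composition, and the branching rules commute with monotone limits. The liberal cases are dual. ∎

### A.2 Proof of Lemma 4.2

Let $\gamma$ have degree at most $n$.

(1) Each defining polynomial, composed with $\gamma$, either vanishes identically or has at most $n$ times its degree many roots. There are at most $nw$ such roots in total. They split $\mathbb R$ into at most $2nw+1$ consecutive points and open intervals, on each of which all signs are constant. Thus $\operatorname{Var}([S]\circ\gamma)\le2nw$.

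(2) By quantifier elimination, the set $\{(\sigma,t):f(\sigma)>t\}$ is defined by sign conditions on polynomials whose degrees have some sum $w$. Fixing $t$ does not raise the degrees, so $\|[f>t]\|\le2w$ for all $t$. Since

$$f_K=\frac1K\int_0^K[f>t]\,dt,$$

the triangle inequality gives $\|f_K\|\le2w$.

(3) Take $\xi_0<\dots<\xi_r$ in $\gamma^{-1}(\Sigma)$. Consider the consecutive pairs whose images both lie in $S_j$. These pairs are also consecutive in the subsequence of all points mapped into $S_j$. The curve $P_j\circ\gamma$ has degree at most $e_jn$ and maps this subsequence into $\Sigma$. These pairs therefore contribute at most $e_jn\|h_j\|$ to the variation sum of $h\circ\gamma$.

Every other pair contributes at most $1$ and changes the value of some $[S_j]$. There are at most $n\sum_j\|[S_j]\|$ such pairs. Summing and dividing by $n$ proves the claim. ∎

### A.3 Proof of Lemma 4.3

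We use induction on $D$.

*The cases $\mathtt{skip}$ and $\mathtt{diverge}$.* The result is $h$ or a constant.

*The case $x:\approx Q$.* Given $\gamma$ of degree at most $n$, let $\gamma_u$ be $\gamma$ with its $x$-coordinate replaced by the constant $Q(u)$. This curve has degree at most $n$ and lies in $\Sigma$ wherever $\gamma$ does. Put $h'=T[D]h$. For every increasing sequence in $\gamma^{-1}(\Sigma)$,

$$\sum_i|h'(\gamma(\xi_i))-h'(\gamma(\xi_{i-1}))|\le\int_J\sum_i|h(\gamma_u(\xi_i))-h(\gamma_u(\xi_{i-1}))|\,du\le n\|h\|.$$

*The case $x:=E$.* Apply Lemma 4.2(3) with all $h_j=h$.

*The cases $\mathtt{if}$ and $\mathtt{observe}$.* Apply Lemma 4.2(3) to the partition given by $\varphi$ and $\neg\varphi$, with identity maps $P_j$. The two functions are $T[D_1]h$ and $T[D_2]h$ for a conditional, and $h$ and $0$ for an observation.

*The choice constructs.* Variation is convex. The variation of a minimum or maximum of two functions is at most the sum of their variations.

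*The case $D_1;D_2$.* The two hypotheses give the bound $a_1(a_2\|h\|+b_2)+b_1$. ∎

### A.4 Proof of Lemma 4.5

All rules in (1) and (2) are non-expansive in the supremum norm, so it remains to bound their errors.

(1) The upper and lower sums enclose the integral. Their difference is $1/N$ times the sum of the oscillations of $g\circ Q$ on the cells. Cells overlap only in endpoints, so this sum is at most $\operatorname{Var}(g\circ Q)$. Since $Q$ is non-decreasing, $\operatorname{Var}(g\circ Q)\le\operatorname{Var}(g)$.

(2) Let $\mu,\mu'$ be the two laws. They differ by at most $\delta$ on every open half-line, and by taking limits also on every closed one.

Assume $\operatorname{Var}(g)<\infty$. The Jordan decomposition gives $g=g(0)+g_+-g_-$, where $g_\pm\ge0$ are non-decreasing and $\sup g_++\sup g_-=\operatorname{Var}(g)$. Each set $\{g_\pm>t\}$ is a half-line or empty. Integrating over $t$ gives

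$$\Big|\int g_\pm\,d\mu-\int g_\pm\,d\mu'\Big|\le\delta\sup g_\pm.$$

Adding the two estimates proves the claim.

(3) By induction, $\widetilde T[D]$ is non-expansive in the supremum norm. We distinguish three cases.

*Atomic statements.* Only sampling causes an error. The map $\xi\mapsto\sigma[x\mapsto\xi]$ is a curve of degree $1$, so

$$\operatorname{err}(x:\approx Q,\,h)\le\delta\sup_\sigma\operatorname{Var}\big(\xi\mapsto h(\sigma[x\mapsto\xi])\big)\le\delta\|h\|. \tag{A1}$$

*Branching.* For probabilistic choice, the error is at most the convex combination of the two errors. For every branching construct, it is at most their maximum. The claim follows from the table for $a$ and $b$.

*Sequential composition.* Insert the intermediate term $\widetilde T[D_1](T[D_2]h)$. Non-expansiveness gives

$$\operatorname{err}(D_1;D_2,\,h)\le\operatorname{err}(D_2,h)+\operatorname{err}(D_1,T[D_2]h). \tag{A2}$$

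By the induction hypothesis and Lemma 4.3, the right-hand side is at most

$$\delta k(D_2)(a_2\|h\|+b_2)+\delta k(D_1)\big(a_1(a_2\|h\|+b_2)+b_1\big).$$

Since $a_1\ge1$, this is at most $\delta k(D)(a(D)\|h\|+b(D))$. ∎

### A.5 Proof of Theorem 4.6

Let $|D|$ count the atomic statements and branching constructs of a loop-free program $D$. For a loop $W$ with body $B$,

$$|W^\ell|=1+\sum_{j<\ell}(2+|B^j|).$$

Structural induction gives $|C^\ell|=O(\ell^d)$ for $\ell\ge1$.

Choose $\Lambda\ge2$ that bounds $a+b$ for every atomic statement of $C$ and $2+2\|[\varphi]\|$ for every guard of $C$. This is possible by Lemma 4.2(1), and the choice does not involve the samplers.

Write $c=a+b\ge1$. Sequential composition satisfies $c\le c_1c_2$, and every branching construct satisfies $c\le\Lambda c_1c_2$. Hence $c(C^\ell)\le\Lambda^{|C^\ell|}$. Also $k(C^\ell)\le2^{|C^\ell|}$.

By Lemma 4.2(2), there is $\beta\ge1$ with $\|f_K\|\le\beta$ for all $K$. Lemma 4.5(3) now gives

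$$\operatorname{err}(C^\ell,f_K)\le\delta\,\beta\,(2\Lambda)^{|C^\ell|}\le\delta\,2^{\kappa\ell^d}$$

for a suitable $\kappa$. If $f$ is given by a first-order formula with rational coefficients, an integer $\kappa$ can be computed from the degree bounds in Lemma 4.2. ∎

### A.6 Proof of Theorem 5.1

*Part (1).* Every term of the sequence $\mathsf L_N[C^{\ell(N)}]f$ is at most $\mathsf{wp}[C]f$. For fixed $\ell$ and $K$, Lemma 3.1 and Theorem 4.6 give

$$\liminf_N\mathsf L_N[C^{\ell(N)}]f\ \ge\ \lim_N K\,\mathsf L_N[C^\ell]f_K\ =\ \mathsf{wp}[C^\ell]\min(f,K).$$

Let $K\to\infty$ and then $\ell\to\infty$, using Lemma 3.1(3). Dually, $\mathsf U^\circ_N[C^{\ell(N)}]f$ is at least $\mathsf{wlp}[C]f$, and its limit superior is at most $\mathsf{wlp}[C^\ell]f$ for every $\ell$.

*Sufficiency in (2).* If $f\le K$, then $f=Kf_K$. The discretization error on $C^{\ell(N)}$ is therefore at most

$$K\,2^{\kappa\ell(N)^d}/N=N^{-1+o(1)}.$$

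The exact values of the unrollings converge by Lemma 3.1(3). The liberal case is the same with $K=1$.

*Sufficiency in (3) and (4).* The function $\rho\mapsto\sup_{[0,\rho]^V}f$ is finite, non-decreasing, and semi-algebraic. Every univariate semi-algebraic function is eventually bounded by a power [5, Section 2.6]. Terms are polynomially bounded, and the samplers are bounded. So there is $c\ge2$ such that, for all $\rho\ge2$:

- $f\le\rho^c$ on $[0,\rho]^V$, and
- every atomic statement of $C$ leads from $[0,\rho]^V$ into $[0,\rho^c]^V$.

Fix $\sigma\in[0,\rho]^V$, and put $D=C^{\ell(N)}$ and $n=|D|$. By structural induction, $\mathsf{wp}[D]g(\sigma)$ and $\mathsf U_N[D]g(\sigma)$ depend only on the values of $g$ on $[0,\rho^{c^n}]^V$. On this box, $f=Kf_K$ for $K=\rho^{c^{n+1}}$. The discretization error at $\sigma$ is therefore at most $K2^{\kappa\ell(N)^d}/N$.

If $\ell(N)^d=o(\log\log N)$, then $n=o(\log\log N)$. Hence $\log K=c^{n+1}\log\rho=o(\log N)$, and the error tends to $0$.

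For piecewise affine programs, we can choose $c$ so that each atomic statement leads into $[0,c\rho]^V$. Then $K=(c^n\rho)^c$ suffices and $\log K=O(\ell(N)^d)$. So $\ell(N)^d=o(\log N)$ is enough. In both cases, Lemma 3.1(3) completes the argument.

*A repetition gadget.* For an assignment $A$ and an integer $r\ge1$, let $R_0$ be $r$ consecutive copies of $A$. Using fresh counters, define

$$R_j:\qquad i_j:=0;\ \mathtt{while}\,(i_j<m)\,\{R_{j-1};\ i_j:=i_j+1\}.$$

If the variable $m$ holds a positive integer, then $R_j$ executes $A$ exactly $rm^j$ times. Its unrolling to any depth $L\ge jm+1$ does the same. This follows by induction on $j$: each of the $m$ iterations has its body unrolled to depth at least $L-m\ge(j-1)m+1$, and the final guard test is available because $L-m\ge1$.

Now consider an outer loop that starts with $m=0$ and, in each iteration, increments $m$ and runs $R_{d-1}$. It has loop depth $d$. Unroll it to depth $\ell\ge2d$, and put $t=\lfloor(\ell-1)/d\rfloor\ge\ell/(2d)$.

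For $m\le t$ we have $\ell-m\ge(d-1)m+1$. So the first $t$ iterations run without truncation, and the loop can exit after any of them. The number of executions of $A$ in these iterations is

$$n=r\sum_{m=1}^tm^{d-1}\ \ge\ \frac{r\,\ell^d}{d\,(2d)^d},\qquad\text{and also}\qquad n\ge t. \tag{A3}$$

*Necessity in (2) and (4).* Suppose that $\ell(N)^d\ge\epsilon\log N$ for some $\epsilon>0$ and infinitely many $N$. Let $A$ be $z:=G(z)$ with $G(z)=|2z-1|$, and let $C$ be

$$z:\approx\mathtt{unif};\ m:=0;\ \mathtt{while}\,(z<1)\,\{m:=m+1;\ R_{d-1}\}.$$

This program is basic and piecewise affine. The map $G$ preserves $[0,1]$ and fixes $1$. By induction on $n\ge1$, we have $G^n(z)=1$ for $z\in[0,1]$ exactly when $z$ is a multiple of $2^{1-n}$. Thus $C$ terminates only on dyadic samples, so $\mathsf{wp}[C]1=0$ and $\mathsf{wlp}[C]0=1$.

By (A3), we can fix $r$ so that $n\ge2\log N$ for all sufficiently large $N$ in our infinite set. Then $C^{\ell(N)}$ terminates on a grid of spacing $2^{1-n}\le2/N^2\le1/N$, which meets every cell. For these $N$,

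$$\mathsf U_N[C^{\ell(N)}]1=1\qquad\text{and}\qquad\mathsf L_N^\circ[C^{\ell(N)}]0=0.$$

*Necessity in (3).* Suppose that $\ell(N)^d\ge\epsilon\log\log N$ for some $\epsilon>0$ and infinitely many $N$. Let $A$ be $y:=y\cdot y$, and let $C$ be

$$\begin{aligned}&y:=2;\ z:=1;\ m:=0;\\&\mathtt{while}\,(y>0\wedge z>0)\,\{\ m:=m+1;\ \{R_{d-1}\}[\tfrac12]\{y:=0\};\ z:\approx\mathtt{unif}\ \}.\end{aligned}$$

The exact transformer of the body maps $[z=0]\,y$ to $0$. Hence $[z=0]\,y$ solves the fixed-point equation of the loop for the post-expectation $y$. Since $z=1$ on entry, $\mathsf{wp}[C]y=0$.

To bound the upper sum from below, keep only the left branch in the first $t$ iterations, which has weight $2^{-t}$. In iterations $1,\dots,t-1$, evaluate each cell at a positive point. In iteration $t$, keep only the first cell and evaluate it at $z=0$. The loop then exits with $y=2^{2^n}$. Since $t\le n\le2^{n-1}$,

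$$\mathsf U_N[C^{\ell(N)}]y\ \ge\ \frac{2^{\,2^n-t}}{N}\ \ge\ \frac{2^{\,2^{n-1}}}{N}.$$

By (A3), we can fix $r$ so that $n\ge2\log\log N$ for all sufficiently large $N$ in our infinite set. The last expression is then at least $2^{(\log N)^2/2}/N$, which tends to infinity. ∎

### A.7 Proof of Theorem 6.1

We first show that for loop-free $D$ and Borel $0\le h\le g\le1$,

$$\mathsf{wlp}[D]g-\mathsf{wp}[D]h\le\mathsf{wlp}[\widehat D](g-h). \tag{A4}$$

Atomic statements give equality. Conditionals and probabilistic choices preserve the inequality by linearity. A difference of two minima, or of two maxima, is at most the maximum of the corresponding differences. For $D_1;D_2$, apply the hypothesis for $D_1$ to the pair $\mathsf{wp}[D_2]h\le\mathsf{wlp}[D_2]g$. Then use the hypothesis for $D_2$ and monotonicity.

Take $D=C^\ell$ and $g=h=f_K$. Lemma 3.1, Theorem 4.6, and (A4) give

$$\mathsf U^\circ_N[C]f_K-\mathsf L_N[C]f_K\ \le\ \mathsf U^\circ_N[C^\ell]f_K-\mathsf L_N[C^\ell]f_K\ \le\ \varepsilon_{\ell,N}. \tag{A5}$$

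The case $K=1$ proves (1).

For (2), use $f\le Kf_K+K^{1-\nu}f^\nu$. Lemma 3.1 and (A5) give, at $\sigma$,

$$\mathsf U_N[C]f\ \le\ K\,\mathsf U_N[C]f_K+K^{1-\nu}M\ \le\ \mathsf L_N[C]f+K\varepsilon_{\ell,N}+K^{1-\nu}M.$$

The middle expression is finite, so the gap is well defined. If $M>0$, choose $K=(M/\varepsilon_{\ell,N}(\sigma))^{1/\nu}$. If $M=0$, let $K\to0$.

The final assertion follows by letting $N\to\infty$ and then $\ell\to\infty$. ∎

### A.8 Proof of Theorem 6.3

*Upper bounds.* Let $W$ be the loop and $T\in\{\mathsf{wp},\mathsf{wlp}\}$. Put $v_\ell=\|T[W^\ell]f\|$. Then $v_0=0$, and Lemmas 4.2 and 4.3 give

$$v_{\ell+1}\le\alpha v_\ell+b(B)+\|f\|+2\|[\varphi]\|.$$

So $v_\ell=O(\alpha^\ell)$ if $\alpha>1$, and $v_\ell=O(\ell)$ if $\alpha=1$. By (A2) and Lemma 4.5, the errors of the Riemann transformers satisfy

$$\operatorname{err}(W^{\ell+1},f)\le\operatorname{err}(W^\ell,f)+k(B)\,(\alpha v_\ell+b(B))/N.$$

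The prefix $D$ adds at most $k(D)(a(D)v_\ell+b(D))/N$. Summing and arguing as for (A5) gives

$$\Delta_N\le\tau_\ell+O(\alpha^\ell/N)\quad\text{if }\alpha>1,\qquad\Delta_N\le\tau_\ell+O(\ell^2/N)\quad\text{if }\alpha=1,$$

with constants independent of the state. The four entries of the table, read row by row, follow by taking $\ell$ to be the ceiling of

$$\frac{\log N}{\log(\alpha/q)},\qquad\frac{\log N}{2\log\alpha},\qquad\frac{\log N}{\log(1/q)},\qquad N^{1/(s+2)}.$$

*Optimality for exponential tails.* Let $Z(z)$ be the minimum of $|\alpha z-i|$ over the non-negative integers $i\in\{\alpha-1,\alpha-3,\dots\}$. This term has $\alpha$ affine pieces on $\mathbb R_{\ge0}$. It maps each interval $[j/\alpha,(j+1)/\alpha]$ with $0\le j<\alpha$ affinely onto $[0,1]$. Put $H=Z/q$ and consider

$$z:\approx\mathtt{unif};\ \mathtt{while}\,(z\le1)\,\{z:=H(z)\},\qquad f=\big[z\le\tfrac12(1+\tfrac1q)\big].$$

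The body has growth factor $\alpha$. By induction, the samples that remain in $[0,1]$ after $j$ iterations form $\alpha^j$ closed intervals with disjoint interiors. Each has length $(q/\alpha)^j$ and is mapped affinely onto $[0,1]$ by $H^j$. In particular, $\tau_\ell=q^{\ell-1}$.

By Lemma 3.1(5), $\mathsf U_N-\mathsf L_N$ is the fraction of cells on which the $\{0,1\}$-valued outcome of the loop is not constant. Each of the $\alpha^j$ intervals is mapped onto $[0,1/q]$ by $H^{j+1}$, so it contains samples with both outcomes. Adjacent cells share an endpoint, so each interval meets a non-constant cell.

Choose $j=\lfloor\log N/\log(\alpha/q)\rfloor$. The intervals then have length at least $1/N$, so each cell meets at most three of them. The gap is therefore at least

$$\frac{\alpha^j}{3N}\ \ge\ \frac{N^{-\theta}}{3\alpha}.$$

*Optimality for polynomial tails.* Let $f=[z<\frac12]$ and consider

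$$u:\approx\mathtt{unif};\ z:\approx\mathtt{unif};\ m:=1;\ \mathtt{while}\,(m^su<1)\,\{m:=m+1;\ z:=|2z-1|\}.$$

Here $\alpha=2$ and $\tau_\ell=\ell^{-s}$. Put $j=\lceil\log N\rceil+1$. If $0<u<j^{-s}$, the loop stops after a finite number of iterations, which is at least $j$ and does not depend on $z$.

Every $z$-cell contains a dyadic interval of length $2^{-j}$, and these iterations map it onto $[0,1]$. For such $u$, the inner upper sum is thus $1$ and the inner lower sum is $0$. At least $Nj^{-s}-2$ of the $u$-cells lie inside $(0,j^{-s})$, and the other cells contribute non-negatively to the gap. The gap is therefore at least $j^{-s}-2/N=\Omega((\log N)^{-s})$. ∎

### A.9 Proof of Theorem 7.1

*(1) implies (2).* We use two consequences of cell decomposition [8, Chapter 3]. Definable functions are Borel, and the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

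Call a Borel function $h\colon\Sigma\to[0,1]$ *tame* if

$$\sup_{\pi\in P}\operatorname{Var}\big(h\circ\gamma(\pi,\cdot)\big)<\infty$$

for every definable set $P$ and every definable map $\gamma\colon P\times\mathbb R_{\ge0}\to\Sigma$.

Every definable $h\le1$ is tame. Indeed, the sets $\{\xi:h(\gamma(\pi,\xi))>t\}$ form a definable family, so they have at most $m$ components for some $m$. Their indicators have variation at most $2m$, and $h=\int_0^1[h>t]\,dt$.

Exact transformers of loop-free $\mathcal M$-programs preserve tameness, by structural induction:

- An assignment composes $\gamma$ with a definable update, which gives another definable family.
- For $x:\approx Q$, argue as in A.3, using the definable family $((\pi,\eta),\xi)\mapsto\gamma(\pi,\xi)[x\mapsto\eta]$ with $\eta\ge0$.
- The remaining constructs use constants, sums, products, minima, and maxima of tame functions. For $[0,1]$-valued arguments, each result has variation at most the sum of their variations.

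The lines $\xi\mapsto\sigma[x\mapsto\xi]$ form a definable family. The first inequality of (A1), together with (A2) and the branching estimate, gives $\operatorname{err}(D,h)=O(1/N)$ for every tame $h$ and all four Riemann transformers. This proves (2).

The proof of Theorem 5.1(1) needs convergence only for fixed $\ell$ and $K$, so it applies to $\mathcal M$-programs. Similarly, (A4) and the first inequality of (A5) give $\limsup_N\Delta_N\le\tau_\ell$ for every $\ell$. This proves the two additional assertions.

*(2) implies (1).* Let $S\subseteq\mathbb R$ be definable. Apply (2) to $x:\approx\mathtt{unif}$ and $f=[(2x-1)v\in S]$, where $v$ is a second variable, and let $c$ be the resulting constant.

Suppose that $S$ has $m$ distinct boundary points, and choose a value of $v$ larger than all their absolute values. Then $f$ is discontinuous at $m$ points $x\in(0,1)$. Each of these points lies in a closed cell on which $f$ is not constant. For large $N$, these cells are distinct, so the gap is at least $m/N$. Hence $m\le c$. The boundary of $S$ is thus finite, and $S$ is a finite union of points and intervals. ∎

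### A.10 Proof of Theorem 7.2

Both problems are coRE-hard already for basic programs [2, Section 8.3]. We show that their complements are recursively enumerable. Syntactic expectations translate effectively into first-order formulas over the real field [2, Section 8.2], so we can compute an integer $\kappa$ as in A.5.

Let $D_{\ell,n}$ arise from $C^\ell$ by replacing each law with its computed $1/n$-approximation. For positive integers $\ell,n,K$, put

$$w_{\ell,n,K}=K\Big(\mathsf{wp}[D_{\ell,n}]f_K-2^{\kappa\ell^d}/n\Big).$$

This function is semi-algebraic, and a defining formula with rational coefficients can be computed, because all integrals have become finite sums.

By Lemma 4.5(2) and Theorem 4.6, $w_{\ell,n,K}$ is at most $\mathsf{wp}[C^\ell]\min(f,K)$ and converges to it as $n\to\infty$. Lemma 3.1(3) then gives $\sup_{\ell,n,K}w_{\ell,n,K}=\mathsf{wp}[C]f$. Hence

$$\mathsf{wp}[C]f\not\le g\quad\Longleftrightarrow\quad\exists\,\ell,n,K\ \ \exists\,\sigma\in\Sigma:\ w_{\ell,n,K}(\sigma)>g(\sigma).$$

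For each triple $(\ell,n,K)$, the inner statement is decidable by Tarski's theorem. Enumerating the triples semi-decides the complement of (1).

For (2), use the functions $\mathsf{wlp}[D_{\ell,n}]f+2^{\kappa\ell^d}/n$. By the same argument, their pointwise infimum is $\mathsf{wlp}[C]f$. It suffices to search for one of them that lies strictly below $g$ at some state. ∎
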